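# Budgeted Maximum Graph Coverage on Trees Beyond Bounded Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract** In *budgeted maximum graph coverage* one selects connected subgraphs from a given family, subject to a budget, so as to cover nodes of maximum total weight. Krumke, Marathe, Poensgen, Ravi and Wirth solved the problem on trees in polynomial time for unit costs and polynomially bounded weights, provided that every node lies in a bounded number of sets. They left open the case of paths of unrestricted frequency.

Under the same assumptions on host graph, costs and weights, we give a randomized polynomial time algorithm for a larger class of instances. The class includes all instances in which just the sets with at least four nodes have bounded frequency. It also includes all instances whose sets are paths with at most four nodes. Both limits are exact. Exempting any shape with four or more nodes from the frequency bound makes the problem NP-hard, and so does admitting paths with five nodes. For paths with at most four nodes, a deterministic polynomial time algorithm exists if and only if Exact Matching is in P.

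**Keywords:** budgeted maximum coverage, trees, exact matching, dynamic programming

## 1 Introduction, Preliminaries, and Related Work

The *budgeted maximum coverage* problem asks for a subfamily of a set system which respects a cost bound and covers elements of maximum weight. Khuller et al. [KMN99] approximate it within $1-1/e$. Krumke et al. [KM+02] introduced the version in which the elements are the nodes of a graph and the sets are connected.

**Definition 1 (Budgeted Maximum Graph Cover problem)**
*An instance of* GC *consists of a graph $G=(V,E)$ with weights $w\colon V\to\mathbb N_0$, a family $F$ of node sets inducing connected subgraphs, costs $c\colon F\to\mathbb N_0$, and a budget $B$. Wanted is a selection $F'\subseteq F$ with $c(F')\le B$ which maximizes $w(F'):=w(\bigcup F')$.*

We write $n=|V|$ and $W=w(V)$, and $N$ for the input length. Sets of cost above $B$ are discarded. A set *contains* an edge if it contains both endpoints. The *frequency* of a node is the number of sets containing it.

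As in [KM+02], the superscript "unit" means $c\equiv1$, in which case we may assume $B\le|F|$. A subscript $k$ bounds the number of nodes per set. The prefix "$\Gamma$-" restricts the sets to shapes from the graph class $\Gamma$. A *claw* is a star with three leaves.

The main result of [KM+02] on trees, their Theorem 18, states that $\mathrm{GC}^{\rm unit}$ with polynomially bounded weights is polynomially solvable if all frequencies are bounded by a constant. That paper also solves $\mathrm{GC}_2^{\rm unit}$ and path-$\mathrm{GC}^{\rm unit}$ on stars, and shows that claws on a star are NP-hard. It ends by asking for the complexity of path-$\mathrm{GC}^{\rm unit}$ and path-$\mathrm{GC}^{\rm unit}_k$ on trees without a frequency bound.

Later work treats approximation under bounded frequency [SF13] and a variant with costs on the elements [HKS25]. Covering all *edges* of a tree by given paths is the NP-hard tree augmentation problem [FJ81]; see [FL+26] for an overview of covering and packing with tree paths. By subdividing edges, its hardness carries over to GC with long paths. We know of no earlier work which locates the threshold for $k$, or which handles paths with three or four nodes and unbounded frequency on general trees.

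We replace the frequency by the following parameter.

**Definition 2 (Cluster frequency)**
*Let $G$ be a tree, and let $F_0\subseteq F$ be a given subfamily of paths with at most four nodes, called* free *sets. Put $F_1=F\setminus F_0$. The* clusters *are the node sets of the components of the forest on $V$ formed by the middle edges of the free sets with four nodes. The* cluster frequency *$\psi$ is the maximum number of sets from $F_1$ meeting one cluster.*

For $F_0=\emptyset$, the parameter $\psi$ is the maximum frequency. Section 2 solves GC on trees in randomized time $2^\psi\cdot\mathrm{poly}(N,B,W)$. Section 3 gives the corresponding hardness results. Randomization enters only through the next problem, which is due to Papadimitriou and Yannakakis [PY82].

**Definition 3 (Exact Matching)**
*Given a graph with red and blue edges and an integer $k$, problem* EM *asks whether some perfect matching has exactly $k$ red edges. Problem* MWEM *asks for such a matching of maximum weight, for nonnegative edge weights written in binary.*

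**Theorem 4 ([MVV87])**
EM *can be decided in randomized polynomial time with one-sided error.* □

It is open whether EM on general graphs is in P; see [Goe26] for recent progress. The complexity of MWEM is open as well [ElM22].

Several ingredients below are borrowed. Passing to subpaths is customary in tree augmentation [EF+09]. Solving a matching problem in each step of a dynamic program on a tree appears in [GVY97]. Our degree gadgets are of the kind used for factor problems [Tut54, Cor88]. The step we add is Lemma 7, which shows that coverage by short paths can be detected by parity.

## 2 Maximum Graph Coverage on Trees with Bounded Cluster Frequency

This section proves the main result.

**Theorem 5 (Solving GC on trees)**
*Consider instances on trees with cluster frequency $\psi$.*

*(a) An optimal solution of* GC *can be found with probability at least $2/3$ in time $2^\psi\cdot\mathrm{poly}(N,B,W)$.*

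*(b) If there is no budget, a selection maximizing $w(F')-c(F')$ can be found deterministically in time $2^\psi\cdot\mathrm{poly}(N)$. The same holds for a cheapest selection covering all nodes, if one exists.*

**Corollary 6 (Solving $\mathrm{GC}^{\rm unit}$ with unbounded frequency)**
$\mathrm{GC}^{\rm unit}$ *on trees with polynomially bounded weights is solvable in randomized polynomial time in each of the following cases:*

1. *Every node lies in $O(\log N)$ sets with four or more nodes.*
2. *Every set is a path with at most four nodes.*

*Proof.* In the first case, let $F_0$ consist of the sets with at most three nodes. These are paths and the clusters are single nodes, so $\psi=O(\log N)$. In the second case, $F_0=F$ gives $\psi=0$. □

### 2.1 Coverage by Parity

A *link* is a subpath $Q$ of a free set. Its cost $c(Q)$ is the least cost of a free set containing it. A link may be a single node, in which case its two ends coincide. There are at most $10|F_0|$ links. An edge of $G$ joining different clusters is a *border edge*.

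For a collection $L$ of paths, let $O(L)$ be the set of edges contained in an odd number of them. A node is *marked* by $L$ if it is an end of a path in $L$ or is incident with an edge of $O(L)$. Denote the set of marked nodes by $m(L)$. Clearly $m(L)\subseteq\bigcup L$.

A *plan* is a pair $(A,L)$, where $A\subseteq F_1$ and $L$ is a set of links such that each border edge lies in at most one link of $L$. Its cost is $c(A)+c(L)$, and its value is $w(\bigcup A\cup m(L))$.

**Lemma 7 (Plans and selections)**
*Every plan can be converted in polynomial time into a selection of no larger cost and no smaller value. For every selection there is a plan of the same value and no larger cost.*

*Proof.* For the first claim, replace each link by a cheapest free set containing it.

For the second claim, let $F'$ be a selection and put $A=F'\cap F_1$. Start with the list of the paths in $F'\cap F_0$. As long as an end of some path lies on another path of the list, delete this end from the former path, and drop the path if it becomes empty. This process terminates and does not change the union of the list. It yields a set $L$ of links with $c(L)\le c(F'\cap F_0)$, in which no end of a link lies on another link.

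Let $Q\in L$. An edge of $Q$ incident with an end of $Q$ lies in no other link, so it belongs to $O(L)$. Since $Q$ has at most four nodes, each of its nodes is an end or is incident with such an edge. Hence $m(L)=\bigcup L=\bigcup(F'\cap F_0)$.

An edge of $Q$ which is not incident with an end is the middle edge of a free set, so it is not a border edge. Therefore every border edge lies in at most one link of $L$. □

The following standard fact expresses $O(L)$ by degree conditions.

**Lemma 8**
*Let $L$ be a collection of paths in a tree $T$, and let $D\subseteq E(T)$. Form a multigraph from $D$ by adding, for each $Q\in L$, an edge joining the ends of $Q$. All its degrees are even, with loops counted twice, if and only if $D=O(L)$.*

*Proof.* Each path together with its added edge has even degrees. Summing modulo 2 shows that $D=O(L)$ has the property. The symmetric difference of two sets with the property is a subgraph of $T$ with even degrees, and hence has no edges. □

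### 2.2 A Dynamic Program over the Clusters

Contracting the clusters of $G$ yields a tree, which we root arbitrarily. For a cluster $K$, let $V_K$ be the union of $K$ and its descendants. If $K$ is not the root, let $K^+$ be its parent, $e_K$ the border edge leading to $K^+$, and $u_K$ the endpoint of $e_K$ in $K$.

Let $\partial K$ be the set of nodes outside $K$ which are adjacent to $K$, and let $T_K$ be the subtree induced by $K\cup\partial K$. Each $x\in\partial K$ is a leaf of $T_K$, attached by a border edge $e_x$. These leaves correspond bijectively to the parent and the children of $K$.

We assign a *home* cluster to each link. If the link has at least three nodes, its inner nodes lie in one cluster, and this is its home. Otherwise we fix one of its nodes and take the cluster of that node. A link with home $K$ is a path in $T_K$ which meets $K$. This has the following consequence.

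$(*)$ If a link with home $K$ meets another cluster $K'$, then it meets $K'$ in a single node. This node is an end of the link, and the link contains the border edge between $K$ and $K'$.

In particular, a link containing a border edge has its home at one of the two sides of that edge. The *state* of a border edge is the home of the selected link containing it, or $0$ if there is no such link.

A *partial plan* at $K$ is a triple $(A,L,\sigma)$ with these properties:

- $A$ consists of sets from $F_1$ meeting $V_K$.
- $L$ consists of links with home inside $V_K$, and every border edge lies in at most one of them.
- If a link of $L$ contains $e_K$, then $\sigma=K$. Otherwise $\sigma\in\{0,K^+\}$.

We regard $\sigma$ as the state of $e_K$. The choice $\sigma=K^+$ announces that a link with home $K^+$ will end at $u_K$.

Let $R$ be the subfamily of the sets in $A$ which contain $e_K$. We call $(R,\sigma)$ the *interface* of the partial plan. The cost of the partial plan is $c(A\setminus R)+c(L)$. Its value is the weight of the nodes of $V_K$ which lie in $\bigcup A\cup m(L)$, where $u_K$ is treated as marked if $\sigma=K^+$. At the root we put $R=\emptyset$ and $\sigma=0$, so that partial plans are just plans.

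For $0\le j\le B$, define $t_K(R,\sigma,j)$ to be the maximum value of a partial plan at $K$ with interface $(R,\sigma)$ and cost exactly $j$. The value is $-\infty$ if there is none.

To describe the choices inside $T_K$, let $\Lambda_K$ consist of the links with home $K$ and one *stub* for each $x\in\partial K$. The stub is a new copy of the two-node path $e_x$ and has cost $0$. It stands for a link which enters $K$ from the cluster of $x$.

A *local choice* is a set $L_K\subseteq\Lambda_K$ such that each $e_x$ lies in at most one member. It gives $e_x$ the state $K$ if this member is a link, the cluster of $x$ if it is the stub, and $0$ if there is no such member.

**Lemma 9 (Recurrence)**
*With $C$ ranging over the children of $K$, we have*

$$t_K(R,\sigma,j)=\max\Big\{\,w\big(K\cap(\textstyle\bigcup A_K\cup m(L_K))\big)+\displaystyle\sum_C t_C(R_C,\sigma_C,j_C)\Big\}.\tag{1}$$

*The maximum is taken over*

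- *all families $A_K$ of sets from $F_1$ meeting $K$, whose members containing $e_K$ are exactly $R$,*
- *all local choices $L_K$ giving $e_K$ the state $\sigma$, and*
- *all $j_C\in\{0,\dots,B\}$ with $c(A_K\setminus R)+c(L_K)+\sum_Cj_C=j$.*

*Here $R_C$ consists of the members of $A_K$ containing $e_C$, and $\sigma_C$ is the state of $e_C$ under $L_K$. At the root, the conditions on $e_K$ are void.*

*Proof.* Given a partial plan $(A,L,\sigma)$ at $K$, let $A_K$ consist of the sets of $A$ meeting $K$. Let $L_K$ consist of the links of $L$ with home $K$, together with the stub of each $x\in\partial K$ for which the state of $e_x$ is the cluster of $x$. For each child $C$, the sets meeting $V_C$ and the links with home inside $V_C$ form a partial plan at $C$ with interface $(R_C,\sigma_C)$.

Conversely, take $A_K$, $L_K$ and partial plans at the children with interfaces $(R_C,\sigma_C)$, and unite them, omitting the stubs. A set which meets both $V_C$ and its complement contains $e_C$. Agreement on $R_C$ therefore makes the choices of sets consistent. Agreement on $\sigma_C$ ensures that $e_C$ lies in at most one link. So the union is a partial plan at $K$, and the two operations are inverse to each other.

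The costs add up as stated, since a set of $A$ which avoids $K$ lies inside exactly one $V_C$.

It remains to compare the marks. By $(*)$, a link with another home affects the marks in $K$ only by ending at a node of $K$ and using the border edge there. The corresponding stub has the same effect. The stub on $e_K$ likewise accounts for the case $\sigma=K^+$. Also by $(*)$, a link with home $K$ affects the marks in $V_C$ only by marking $u_C$, which is recorded by $\sigma_C=K$. Hence the values add up as well. □

### 2.3 Evaluating the Recurrence by Matching

We use the following *constrained matching* problem CM. Given a loopless multigraph with nonnegative integer edge costs and edge weights, and an integer $j$, find a perfect matching of maximum weight among those of cost exactly $j$, or report that there is none.

**Lemma 10 (Reduction to matching)**
*Given the tables of the children of $K$, the maximum in (1) for fixed $A_K$, $\sigma$ and $j$ can be found by solving one instance of* CM. *This instance has size $\mathrm{poly}(N,B)$, edge costs at most $2B$, and edge weights at most $W$.*

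*Proof.* For $v\in K$, put $\hat w(v)=0$ if $v\in\bigcup A_K$, and $\hat w(v)=w(v)$ otherwise. Let $H$ be the multigraph obtained from $T_K$ by adding, for each member of $\Lambda_K$, an edge joining its ends. We identify the member with this edge.

We construct a multigraph $H^*$. Costs and weights are zero unless specified.

1. For each edge of $H$ create two vertices, its *ports*, one at each end. A loop has two ports at the same node. Join the two ports by an *outer* edge. The edges created in steps 2 and 3 are called *inner*.
2. For each $v\in K$, join the ports at $v$ pairwise. Add two vertices $v'$ and $v''$, joined to each other and to all ports at $v$. The edges between $v'$ and the ports get weight $\hat w(v)$.
3. For each $x\in\partial K$, let $p_x$ be the port at $x$ of the tree edge $e_x$. Join $p_x$ to all other ports at $x$. Each edge at $p_x$ receives a *type*. The outer edge has type $0$, an edge to the port of a link has type $K$, and the edge to the port of the stub has the cluster of $x$ as its type.
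4. For each link $Q\in\Lambda_K$, choose one of its ports and add $c(Q)$ to the cost of every inner edge at this port.
5. If $x\in\partial K$ lies in $K^+$, delete the edges at $p_x$ whose type is not $\sigma$.
6. If $x\in\partial K$ lies in a child $C$, replace each edge of type $\tau$ at $p_x$ by parallel copies, one for each $i$ with $t_C(R_C,\tau,i)>-\infty$. Increase the cost of this copy by $i$ and its weight by $t_C(R_C,\tau,i)$.

Let $M$ be a perfect matching of $H^*$. Call an edge of $H$ and its two ports *used* if $M$ contains no copy of its outer edge. The used ports are exactly those matched by inner edges.

At $v\in K$, the used ports together with $v'$ and $v''$ are matched among themselves, so the number of used ports is even. At $x\in\partial K$, either no port is used, or $p_x$ and exactly one further port are used.

Let $L_K$ be the set of used members of $\Lambda_K$. Every member containing $e_x$ ends at the leaf $x$, so $L_K$ is a local choice. The state it gives to $e_x$ is the type of the edge of $M$ at $p_x$. In particular, $e_K$ has state $\sigma$. All degrees of used edges are even, so by Lemma 8 the used tree edges are exactly $O(L_K)$. Thus a node of $K$ has a used port if and only if it is marked by $L_K$.

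For each child $C$, let $j_C$ be the index $i$ of the copy from step 6 which belongs to $M$. Then $M$ has cost $c(L_K)+\sum_Cj_C$. The weight $\hat w(v)$ can be collected only if $v$ has a used port. Therefore the weight of $M$ is at most

$$\hat w(K\cap m(L_K))+\sum_C t_C(R_C,\sigma_C,j_C).\tag{2}$$

Conversely, take a local choice $L_K$ giving $e_K$ the state $\sigma$, and numbers $j_C$ for which (2) is finite. Declare the members of $L_K$ and the edges of $O(L_K)$ used, and match all other ports by outer edges. By Lemma 8, each node has an even number of used ports. We complete the matching as follows.

- At a marked node $v\in K$, match $v'$ and $v''$ to two used ports and pair up the remaining used ports.
- At an unmarked node $v\in K$, match $v'$ to $v''$.
- If a member of $L_K$ contains $e_x$, then $e_x\in O(L_K)$. Match $p_x$ to the port of this member at $x$.

At the vertex $p_x$ belonging to a child $C$, always choose the copy with index $j_C$. This gives a perfect matching of cost $c(L_K)+\sum_Cj_C$ and weight equal to (2).

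Hence it suffices to solve CM on $H^*$ with target cost $j-c(A_K\setminus R)$, and to add the constant $w(K\cap\bigcup A_K)$. The bounds on size, costs and weights follow from the construction. □

The next reduction is routine and is included for completeness.

**Lemma 11**
CM *reduces to* MWEM *in time polynomial in the input length and the total cost. It reduces to* EM *by a Turing reduction in time polynomial in the input length, the total cost and the total weight.*

*Proof.* Denote costs by $\gamma$ and weights by $\omega$. Replace each edge $e$ by a path with $2\gamma(e)+3$ edges. A perfect matching uses either all odd-numbered or all even-numbered edges of this path, and the former corresponds to choosing $e$. Color $\gamma(e)$ odd-numbered edges red and all other edges blue. Put weight $\omega(e)$ on the first edge. This is the reduction to MWEM.

Now let $D$ be the total weight plus one. A matching has cost $j$ and weight $s<D$ if and only if its cost under $D\gamma+\omega$ equals $Dj+s$. By the subdivision above, one query to EM decides whether such a perfect matching exists. We find the largest feasible $s$ by trying all values. To obtain the matching, we delete edges one by one as long as the answer remains positive. □

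*Proof (of Theorem 5).* (a) Compute the tables from the leaves upwards. For each cluster there are at most $2^\psi$ families $A_K$, and each of them determines $R$. By Lemmas 9 and 10, all tables are obtained from at most $3n(B+1)2^\psi$ instances of CM. The best entry at the root gives an optimal plan of cost at most $B$, which we recover by backtracking. Lemma 7 converts it into an optimal selection.

The instances of CM are solved by Lemma 11 and Theorem 4. There are $2^\psi\cdot\mathrm{poly}(N,B,W)$ queries to EM, and $\psi\le N$. Polynomially many repetitions of each query therefore reduce the total error probability to $1/3$.

(b) Omit the index $j$, and let the tables store the maximum of value minus cost. Lemmas 7, 9 and 10 apply with the same proofs. Step 6 now creates at most one copy of each edge, and all costs are subtracted from the weights. What remains is a maximum weight perfect matching problem, which is solvable deterministically in polynomial time [Edm65]. For a cheapest cover of all nodes, give every node the weight $1+c(F)$. □

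If $F_0=\emptyset$, there are no links, and (1) only distributes the budget among the children. This can be done one child at a time without matchings. In the setting of [KM+02, Theorem 18] the method is thus the usual deterministic dynamic program.

### 2.4 General Weights and Cost Functions

Standard enumeration and rounding remove the dependence on $B$ and $W$ at the price of a small loss.

**Corollary 12 (Approximating GC on trees)**
*For $0<\varepsilon<1$, a $(1-\varepsilon)$-approximation for* GC *on trees can be found with probability at least $2/3$ in time $2^\psi N^{O(1/\varepsilon)}$. For unit costs, time $2^\psi\cdot\mathrm{poly}(N,1/\varepsilon)$ suffices.*

*Proof.* Give weight zero to the nodes contained in no set. Then the largest weight satisfies $w_{\max}\le\mathrm{OPT}$, and we may assume $w_{\max}>0$. Rounding the weights down to multiples of $\varepsilon w_{\max}/n$ loses at most $\varepsilon\,\mathrm{OPT}$. After rescaling we have $W\le n^2/\varepsilon$. Theorem 5 now settles the case of polynomially bounded $B$, and in particular unit costs.

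For general costs, let $h=\lceil1/\varepsilon\rceil$ and try all selections of fewer than $h$ sets. If none is optimal, let $F^*$ be an optimal selection, $F^h$ its $h$ most expensive sets, and $\gamma$ the least cost in $F^h$. Removing a suitable set $S_0\in F^h$ from $F^*$ loses at most $\mathrm{OPT}/h$.

Guess $F^h$ and $S_0$. Select $F^h\setminus\{S_0\}$, pay for it from the budget, and set the weights of its nodes to zero. Keep only the sets outside $F^h$ of cost at most $\gamma$. This does not increase $\psi$.

If $\gamma=0$, select all remaining sets. Otherwise round their costs up to multiples of $\gamma/|F|$. The family $F^*\setminus F^h$ stays affordable, because its cost grows by at most $\gamma\le c(S_0)$. In the new unit, the budget can be taken to be an integer of size at most $|F|^2$, so the first case applies. The best feasible selection over all guesses has weight at least $(1-\varepsilon)^2\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

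## 3 Hardness of Maximum Graph Coverage on Trees

We show that neither case of Corollary 6 extends to further shapes, unless NP has randomized polynomial time algorithms. We then turn to the role of randomization.

### 3.1 Larger Covering Sets

An instance of 3-Dimensional Matching (3DM) consists of disjoint sets $X,Y,Z$ with $q$ elements each and a family of $m$ triples from $X\times Y\times Z$. A matching is a family of pairwise disjoint triples. It is perfect if it has size $q$.

**Theorem 13 ([Pet94])**
*There are constants $d$ and $\delta>0$ with the following property. Among the instances of* 3DM *in which each element occurs in at most $d$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching has size at most $(1-\delta)q$.* □

**Lemma 14**
*If at most $\ell$ triples cover at least $s$ elements, then they include a matching of size at least $s-2\ell$.*

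*Proof.* Take a maximal matching among them, of size $\mu$. Every other triple contributes at most two further elements. Hence $s\le3\mu+2(\ell-\mu)$. □

Lemma 7 fails for five nodes, because two paths with private ends can share both edges at their middle node. The next reduction exploits this. It is close in spirit to the hardness of matching under forcing constraints [DP+11].

**Theorem 15 (Hardness of path-$\mathrm{GC}_5^{\rm unit}$)**
*Path-$\mathrm{GC}_5^{\rm unit}$ on trees is NP-hard and has no PTAS unless* P = NP, *even if all weights are one and the tree has depth three. It is also NP-hard to decide whether all nodes can be covered within the budget.*

*Proof.* Take an instance from Theorem 13. Join a root $r$ to all elements of $X\cup Y\cup Z$. For each triple $t=(x,y,z)$, attach a node $g_t$ to $z$, and attach two leaves $h_t,h'_t$ to $g_t$. The triple contributes one short path and two long paths:

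$$(h_t,g_t,h'_t),\qquad(h_t,g_t,z,r,x),\qquad(h'_t,g_t,z,r,y).$$

Set $B=m+q$. The tree has $n=1+3q+3m\le(3d+4)q$ nodes.

Given a perfect matching, select both long paths for its triples and the short path for all other triples. These $m+q$ paths cover every node.

Conversely, suppose that at most $B$ paths leave $u$ nodes uncovered. Let $u'$ be the number of uncovered elements. Let $b$ be the number of triples $t$ for which $h_t$ or $h'_t$ is uncovered. Then $u'+b\le u$.

Each of the other $m-b$ triples has a selected path, and it has at least two if one of them is long. If $a$ of these triples have a selected long path, then $m-b+a\le m+q$, that is, $a\le q+b$. Altogether at most $q+2b$ triples have a selected long path, and they contain all $3q-u'$ covered elements. By Lemma 14 there is a matching of size at least

$$3q-u'-2(q+2b)\ge q-4u.$$

In a negative instance, every solution therefore misses at least $\delta q/4\ge\delta n/(12d+16)$ nodes. □

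**Theorem 16 (Hardness for all remaining shapes)**
*Let $\Gamma$ be a class of trees, and restrict the weights to $\{0,1\}$.*

*(a) If some member of $\Gamma$ is not a path with at most four nodes, then $\Gamma$-$\mathrm{GC}^{\rm unit}$ on trees is NP-hard and has no PTAS unless* P = NP.

*(b) If some member of $\Gamma$ has at least four nodes, then $\mathrm{GC}^{\rm unit}$ on trees is NP-hard even if each node lies in at most one set whose shape is not in $\Gamma$.*

*Proof.* A set isomorphic to a subtree of $T\in\Gamma$ can be *padded* to a copy of $T$ by attaching new private nodes of weight zero. The host remains a tree, and no objective value changes.

(a) The member in question contains a path with five nodes or a claw. In the first case, pad the instances of Theorem 15.

In the second case, use the star construction of [KM+02, Theorem 15] on an instance from Theorem 13. The elements are leaves of weight one around a center of weight zero, each triple gives a claw, and $B=q$. A perfect matching covers weight $3q$. In a negative instance, Lemma 14 bounds the covered weight by $(3-\delta)q$. Now pad the claws.

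(b) By (a), we may assume that $\Gamma$ contains the path with four nodes. Given an instance of 3DM, join a root $r$ to all elements and to a new node $a_t$ for each triple $t$. For each element $v$ of $t$, attach a leaf $g_{t,v}$ to $a_t$. The sets are the paths $(g_{t,v},a_t,r,v)$ and, for each $t$, the claw formed by $a_t$ and its three leaves. The claws are pairwise disjoint. All weights are one, and $B=m+2q$.

A perfect matching yields a cover of all nodes: take the three paths for each of its triples, and the claw for every other triple.

Conversely, consider a cover of all nodes which omits the claws of $b$ triples. It contains all $3b$ paths of these triples. It also needs at least $3q$ paths to cover the elements. Its size is thus at least $m-b+3\max\{b,q\}$. This is at most $m+2q$ only if $b=q$ and no other path is selected. In that case the $q$ triples cover all elements and form a perfect matching. □

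The assumption that the host is a tree matters as well. In the last construction, delete each $a_t$, connect its three leaves into a path, and join each of them to $r$. Use this path in place of the claw, and $(g_{t,v},r,v)$ in place of $(g_{t,v},a_t,r,v)$. The same count shows that path-$\mathrm{GC}_3^{\rm unit}$ is NP-hard on outerplanar graphs.

### 3.2 Paths with Four Nodes and Exact Matching

**Theorem 17 (Equivalence with Exact Matching)**
*Under deterministic polynomial time Turing reductions, path-$\mathrm{GC}_4^{\rm unit}$ on trees is equivalent*

*(a) to* EM, *if the weights are polynomially bounded, and already if they lie in $\{0,1,2,3\}$;*

*(b) to* MWEM, *if the weights are written in binary.*

*Proof.* With $\psi=0$ and $B\le|F|$, the proof of Theorem 5 reduces the problem to polynomially many instances of CM with polynomially bounded costs. Lemma 11 gives the reductions to EM and to MWEM.

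For the converse of (a), let a colored graph $(U,E')$ with $|U|$ even and a target $k\ge0$ be given. Join a root $r$ to all nodes of $U$. For each edge $e=\{x,y\}\in E'$, add a child $a_e$ of $r$, two children $g_e,g'_e$ of $a_e$, and a child $h_e$ of $g_e$. If $e$ is red, also add a child $z_e$ of $h_e$. The sets are

$$P_e=(h_e,g_e,a_e,g'_e),\qquad X_e=(x,r,a_e,g_e),\qquad Y_e=(y,r,a_e,g'_e),$$

and $Z_e=(h_e,z_e)$ for red $e$. Set $B=|E'|+|U|/2+k$.

Give *base weight* 2 to the nodes of $U$ and to the nodes $z_e$. Give base weight 1 to $g_e,g'_e,h_e$, and base weight 0 to $r$ and $a_e$. Every set then has base weight exactly 3.

Call the nodes of $U$, all nodes $g_e,g'_e$, and the nodes $h_e$ of red edges *mandatory*. Let $\mu$ be their number. The weight $w_0$ of a node is its base weight, increased by one if the node is mandatory.

Every solution has weight at most $3B+\mu$. Equality holds exactly if the solution has $B$ sets, covers no node of positive base weight twice, and covers all mandatory nodes. Call such a solution *tight*. In a tight solution, each edge $e$ is of one of two kinds:

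- $P_e$ is selected, and no other set of $e$ is selected.
- $P_e$ is not selected. Then $X_e$ and $Y_e$ are selected, and so is $Z_e$ if $e$ is red.

Each node of $U$ is covered exactly once, so the edges of the second kind form a perfect matching $M$. If $M$ has $k'$ red edges, the solution has $|E'|+|U|/2+k'$ sets. Hence $k'=k$. Conversely, by the same rule, every perfect matching with $k$ red edges defines a tight solution. This proves (a).

For (b), let edge weights $\omega\ge0$ be given, and put $D=1+\omega(E')$. Start from the weights $Dw_0$. Add $\omega(e)$ to the weight of $z_e$ for red $e$, and subtract $\omega(e)$ from the weight of $h_e$ for blue $e$. All weights remain nonnegative.

The total correction on any node set lies in a fixed interval of length $\omega(E')<D$. Thus, if a tight solution exists, every optimal solution is tight. The tight solution belonging to $M$ covers $z_e$ exactly for red $e\in M$, and it covers the node $h_e$ of a blue edge exactly if $e\notin M$. Its weight is therefore $\omega(M)$ plus a constant. □

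## 4 Conclusion and Open Problems

Table 1 summarizes the results. For unit costs and polynomially bounded weights, Corollary 6 and Theorem 16 classify $\Gamma$-GC on trees, for every class $\Gamma$ of shapes, as solvable in randomized polynomial time or NP-hard. In this sense they answer both questions of [KM+02].

| Covering sets | Unit costs, polynomial weights | General costs and weights |
|---|---|---|
| bounded frequency | P [KM+02] | randomized PTAS [Corollary 12] |
| bounded frequency of the sets with at least 4 nodes | randomized polynomial [Corollary 6] | randomized PTAS [Corollary 12] |
| paths with at most 4 nodes | randomized polynomial, equivalent to EM [Corollary 6, Theorem 17] | randomized PTAS [Corollary 12] |
| paths with 4 nodes and pairwise disjoint claws | NP-hard [Theorem 16] | NP-hard [Theorem 16] |
| paths with at most $k$ nodes for $k\ge5$, or all paths | NP-hard [Theorem 15] | no PTAS unless P = NP [Theorem 15] |

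*Table 1: Complexity of GC on trees.*

Two questions remain open. First, our reduction from EM uses paths with four nodes, so path-$\mathrm{GC}_3^{\rm unit}$ on trees might admit a deterministic polynomial time algorithm without a derandomization of EM. Second, we do not determine the complexity of exact optimization for $k\in\{3,4\}$ when the weights are written in binary. For $k=4$ this is, by Theorem 17, precisely the open question about MWEM.
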